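\documentclass[10pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Finite-Sample Bounds for Nonlinear Stochastic Approximation:\\ A Short Proof without Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen and Maguluri bounded the mean square error of nonlinear stochastic approximation in terms of a Lyapunov function for the underlying differential equation. This function may be non-smooth, and it may certify exponential or only sub-exponential stability. Their proof replaces it by a Moreau envelope, which varies with time in the sub-exponential case. We give a short proof that does not smooth the Lyapunov function. Following Bravo and Cominetti, we subtract a running average of the noise from the iterates. We then apply the mean value theorem to what remains. One pair of inequalities covers both non-smooth cases. In the sub-exponential case it also gives a faster rate, and an example shows that the new exponent is sharp.
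\end{abstract}

\section{Introduction}
A noisy discrete-time control system under a fixed feedback law takes the form
\begin{equation}\label{sa}
x_{k+1}=x_k+\alpha_k\big(F(x_k)+w_k\big),
\end{equation}
where $F$ is the closed-loop vector field, $w_k$ is noise and $\alpha_k$ is a step size. This is the stochastic approximation (SA) recursion of \cite{RM}. Suppose that the stability of an equilibrium $x^*$ of $\dot x=F(x)$ is certified by a function $V$ that is comparable to $\norm{x-x^*}^a$ and satisfies
\[
\dot V\le-\gamma V^c,\qquad c\ge1.
\]
Nguyen and Maguluri \cite{NM} turned such a certificate into finite-time bounds on $\E\norm{x_k-x^*}^2$. For smooth $V$ a second-order expansion suffices. Their main results concern non-smooth $V$, for which no such expansion is available. Our purpose is to prove these results more simply.

\subsection{Main contributions}
\textbf{Results}: Let $p=1+a(c-1)/2$, which is called $d_{a,c}$ in \cite{NM}. We treat all four cases of \cite{NM}, with multiplicative noise, with constant or decaying step sizes, and with no added dependence on the dimension.
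\begin{enumerate}
\item For non-smooth $V$ and $c=1$, we recover the bounds of \cite{NM}, including their constants and the rate $O(1/k)$.
\item For non-smooth $V$ and $c>1$, we recover the bounds of \cite{NM} and improve the best rate from $O(k^{-1/(3p-1)})$ to $O(k^{-1/(3p-2)})$. The latter is sharp for \eqref{sa} with non-increasing step sizes, which answers a question in \cite{NM}.
\item For smooth $V$, we include the standard argument, which takes a few lines.
\end{enumerate}
The central limit theorem and the projection routine that \cite{NM} also discusses are not treated here.

\textbf{Methodology}: We write $x_k=y_k+z_k$, where $z_k$ is a running average of the noise. The new noise term $w_k$ enters only $z_{k+1}$, whose squared Euclidean norm can be expanded exactly. The sequence $y_k$ moves along $F$ up to an error of order $\norm{z_k}$, so a first-order estimate of the Lyapunov function is enough. This removes the Moreau envelope, the estimates for its proximal map, the transfer of the drift condition to the envelope, and the differentiation in the smoothing parameter.

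\subsection{Relevant literature}
Moreau envelopes were introduced into SA by Chen, Maguluri, Shakkottai and Shanmugam \cite{CMSS} for contractions in arbitrary norms; see the survey \cite{CM}. The paper \cite{NM} extends that method to general Lyapunov functions, and we know of no other proof of its non-smooth bounds. It uses differentiability of the envelope and nonexpansiveness of the proximal map. These are standard for convex functions, but $V$ is not assumed convex. Our proof needs neither property. We do borrow two steps from \cite{NM}: the rescaling $V^{2/a}$ and the linearization of a power drift.

The splitting $x_k=y_k+z_k$ is not new. Averaged noise appears in Tsitsiklis's analysis of Q-learning \cite{T}, and Bravo and Cominetti \cite{BC} subtract it from the iterates to obtain error bounds for nonexpansive maps. The closest work is that of Chandak \cite{Ch}, who uses the splitting to avoid the Moreau envelope for contractive SA. There the Lyapunov function is a norm, the drift comes from the triangle inequality, and multiplicative noise is handled by an induction on moments. What we add is a one-iterate bound under a general Clarke drift condition, together with its consequences for $c>1$.

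Our scalar recursion is solved by a form of Chung's lemma \cite{Chung}; see \cite{JLMQ} for general non-asymptotic versions. Our lower bound rests on the fact that a kink in $F$ turns fluctuations into a bias of order $\sqrt{\alpha_k}$. For contractive SA with constant step size, this effect was established by Zhang, Huo, Chen and Xie \cite{ZHCX}.

\subsection{Paper organization}
The assumptions are in Section \ref{sec:prelim} and the bounds are in Section \ref{sec:main}. Section \ref{sec:outline} describes the argument, and Section \ref{sec:example} gives the example. The Appendix contains the full proofs of the bounds.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
The norm is Euclidean, and $\partial f$ is the Clarke generalized gradient. We use two textbook facts about a locally Lipschitz function $f$ \cite[Theorems 2.3.7 and 2.3.9]{Clarke}.
\begin{itemize}
\item \emph{Lebourg's mean value theorem.} If $f$ is Lipschitz near the segment $[y,y']$, then $f(y')-f(y)=\langle g,y'-y\rangle$ for some $\zeta\in[y,y']$ and $g\in\partial f(\zeta)$.
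\item \emph{Chain rule.} If $\psi$ is a real function of class $C^1$ near $f(x)$, then $\partial(\psi\circ f)(x)=\psi'(f(x))\,\partial f(x)$.
\end{itemize}
Unless stated otherwise, $t_k=k+K$ and $\alpha_k=\alpha t_k^{-\xi}$, where $\alpha>0$, $K\ge1$ and $\xi\in[0,1]$.

The following notation lets us state all step size regimes at once. Call $(\Phi,\eta,s)$ \emph{admissible} if $\eta,s\in[0,1]$, $0<\Phi\le K^\eta$, and either $\eta=1$ or $\Phi K^{1-\eta}\ge2s$. For such a triple, put
\[
P_k=\prod_{j<k}\big(1-\Phi t_j^{-\eta}\big),\qquad
T_k=\begin{cases}
t_k^{-s}/(\Phi-sK^{\eta-1})&\text{if }\eta<1\text{ or }\Phi>s,\\
2^{1+s}\,t_k^{-s}\log t_k&\text{if }\eta=1,\ \Phi=s,\\
2^{1+s}\,t_k^{-\Phi}/(s-\Phi)&\text{if }\eta=1,\ \Phi<s.
\end{cases}
\]
The three regimes in each finite-time theorem of \cite{NM} correspond to
\begin{equation}\label{regimes}
\begin{aligned}
\eta=1:&\quad P_k\le(K/t_k)^\Phi,&&T_k\text{ as above};\\
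0<\eta<1:&\quad P_k\le\exp\Big[-\tfrac{\Phi}{1-\eta}\big(t_k^{1-\eta}-K^{1-\eta}\big)\Big],&&T_k\le2t_k^{-s}/\Phi;\\
\eta=s=0:&\quad P_k=(1-\Phi)^k,&&T_k=1/\Phi.
\end{aligned}
\end{equation}

\subsection{System model and general assumptions}
Let $x_k\in\R^d$ follow \eqref{sa}, with $F(x^*)=0$. Write $\cF_k=\sigma(x_0,w_0,\dots,w_{k-1})$ and $E_k=\E\norm{x_k-x^*}^2$, and suppose that $E_0<\infty$. Fix $r\in(0,\infty]$ such that $\norm{x_k-x^*}\le r$ almost surely for all $k$, and let $\cX=\{x:\norm{x-x^*}<2r\}$.

\begin{assumption}[Noise]\label{a:noise}
$\E[w_k\mid\cF_k]=0$ and $\E[\norm{w_k}^2\mid\cF_k]\le A+B\norm{x_k}^2$, where $A,B\ge0$.
\end{assumption}
\begin{assumption}[Lipschitz field]\label{a:lip}
$\norm{F(x)-F(y)}\le C\norm{x-y}$ for all $x,y\in\cX$.
\end{assumption}
The Lyapunov function satisfies one of the next two assumptions. In both, $c\ge1$ and the other constants are positive.
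\begin{assumption}[Non-smooth Lyapunov function]\label{a:ns}
$V(x^*)=0$, and $V$ is locally Lipschitz on $\cX\setminus\{x^*\}$. For all $x$ in this set and all $g\in\partial V(x)$,
\[
C_1\norm{x-x^*}^a\le V(x)\le C_2\norm{x-x^*}^a,\qquad
\langle g,F(x)\rangle\le-\gamma V(x)^c,\qquad
\norm g\le G\norm{x-x^*}^{a-1}.
\]
\end{assumption}
\begin{assumption}[Smooth Lyapunov function]\label{a:s}
$V$ is differentiable on $\cX$, the first two displayed conditions of Assumption \ref{a:ns} hold with $a=2$ and $g=\nabla V(x)$, and
\[
V(y)\le V(x)+\langle\nabla V(x),y-x\rangle+\tfrac L2\norm{y-x}^2\qquad\text{for all }x,y\in\cX.
\]
\end{assumption}
These are the hypotheses used in \cite{NM}. For $c=1$ one takes $r=\infty$, so the iterates need not be bounded. For $c>1$, \cite{NM} assumes bounded iterates, so $r<\infty$. We impose the inequalities only on $\cX$, since for $c>1$ they cannot all hold on $\R^d$.

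We use the constants
\begin{gather*}
\sigma^2=A+2B\norm{x^*}^2,\qquad N=C^2+2B,\qquad p=1+\frac{a(c-1)}2,\qquad \kappa=\frac{2\gamma}a,\\
b_i=C_i^{2/a},\qquad H=\frac{2G}a\max_{i=1,2}C_i^{2/a-1},\qquad D=2C^2H\Big(1+\frac{pH}{b_1}\Big).
\end{gather*}
Here $H$ is the constant $G_M$ of \cite{NM}, with a maximum inserted so that it is also valid for $a>2$.

\textbf{The initial step size}: Like the proofs in \cite{NM}, ours require $\alpha_0$ to be small. The formula for $K$ printed in the statements there does not ensure this. For example, take $F(x)=-x$, $V=|x|^{40}$, no noise, $\alpha=10$ and $\xi=1/2$. The formula gives $K=1$, so $E_1=81E_0$, whereas the stated bound is at most $2E_0$. We therefore make the step size conditions explicit. For $\xi>0$ they hold from some index on, so the asymptotic rates are valid for every $K$.

\section{Main Results}\label{sec:main}
Assumptions \ref{a:noise} and \ref{a:lip} are in force throughout, and all bounds hold for every $k\ge0$.

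\subsection{Smooth systems}
\begin{theorem}\label{t:smooth}
Let Assumption \ref{a:s} hold. Put $s=\xi/c$ and $\eta=2\xi-s$, and let $\theta>0$. If $(\Phi,\eta,s)$ is admissible and $\Phi\le c\gamma\alpha\theta^{c-1}-LN\alpha^2K^{-s}/(2C_1)$, then
\[
E_k\le\frac{C_2E_0P_k+\omega T_k}{C_1},\qquad\text{where }\ \omega=(c-1)\gamma\alpha\theta^c+\tfrac12L\sigma^2\alpha^2.
\]
\end{theorem}
For small $\alpha_0$ and $c=1$, one may take $\Phi=\alpha\gamma/2$. For small $\alpha_0$ and $c>1$, one may take $\theta^c=\alpha A/\gamma$ and $\Phi=\alpha^{2-1/c}A^{1-1/c}\gamma^{1/c}$. These choices give the decay factors of \cite[Sections 3.1 and 3.3]{NM} and their noise terms of order $\alpha^2T_k$. The best rate is $O(k^{-1/(2c-1)})$.

\subsection{Non-smooth exponentially stable systems}
\begin{theorem}\label{t:exp}
Let Assumption \ref{a:ns} hold with $c=1$. Let $\mu>0$ and $D_\mu=(D+N/\mu)(1/b_1+16\mu)$, and suppose that
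\[
0<\gamma_M\le\min\Big\{\kappa-\frac{\mu CH^2}{b_1},\,2C\Big\},\qquad \alpha_0\le\frac{\gamma_M}{2D_\mu}.
\]
If $(\Phi,\eta,s)=(\alpha\gamma_M/2,\xi,\xi)$ is admissible, then
\[
E_k\le\Big(\frac1{b_1}+\mu\Big)\Big(b_2E_0P_k+\frac{\sigma^2\alpha^2}{\mu}T_k\Big).
\]
\end{theorem}
In particular, $E_k=O(1/k)$ when $\xi=1$ and $\alpha>2/\gamma_M$.

\textbf{Comparison with \cite[Section 3.2]{NM}}: The rate constant used there is
\[
\gamma_M=b_2^{-1}\big[\kappa b_1(1+\mu H)^{-2}-\mu CH^2\big]>0.
\]
It is at most $\kappa-\mu CH^2/b_1$, because $b_1\le b_2$. Also $\kappa\le2C$: along a solution of $\dot x=F(x)$ we have $\norm{x(t)-x^*}^2=O(e^{-\kappa t})$ by the drift condition, while $\norm{x(t)-x^*}^2\ge e^{-2Ct}\norm{x(0)-x^*}^2$ by Gr\"onwall's inequality. So Theorem \ref{t:exp} applies with the same $\mu$ and $\gamma_M$. Substituting \eqref{regimes} gives each bound stated there, with $1/b_1+\mu$ in place of the larger factor $1/b_1+2\mu$.

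\subsection{Non-smooth sub-exponentially stable systems}
\begin{theorem}\label{t:sub}
Let Assumption \ref{a:ns} hold with $c>1$ and $r<\infty$, and put $\beta=1/(2p-1)$. There is a constant $M$, depending only on $r$, $\sigma$ and the constants in Assumptions \ref{a:noise}--\ref{a:ns}, with the following property. For $\xi<1$, $0\le s\le\beta\xi$ and $\theta>0$, put
\[
\eta=\xi+(p-1)s,\qquad \Phi=\tfrac12p\kappa\alpha\theta^{p-1},\qquad
\omega=\tfrac12(p-1)\kappa\alpha\theta^p+M\alpha^{1+p\beta}K^{-p(\beta\xi-s)}.
\]
If $(\Phi,\eta,s)$ is admissible, $\alpha_0\le1/(6C)$ and $3C\alpha K^{1-\xi}\ge\xi$, then for every $\mu>0$,
\[
E_k\le\Big(\frac1{b_1}+\mu\Big)\Big(b_2E_0P_k+\omega T_k+\frac{M\alpha_k}{\mu}\Big).
\]
\end{theorem}
Choosing $\theta$ so that $\Phi=1$, and $s$ as large as possible, gives the following rates.
\begin{corollary}\label{c:rate}
In the setting of Theorem \ref{t:sub}, for every $\alpha>0$ and $\xi\in(0,1)$,
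\[
E_k=O(k^{-s}),\qquad s=\min\Big\{\frac{\xi}{2p-1},\frac{1-\xi}{p-1}\Big\}.
\]
For $\xi=(2p-1)/(3p-2)$, this is $E_k=O(k^{-1/(3p-2)})$.
\end{corollary}

\textbf{Comparison with \cite[Section 3.4]{NM}}: The theorem there takes $\xi\le2p/(3p-1)$ and gives at best the exponent $\xi/(2p)$. Corollary \ref{c:rate} gives at least this exponent for every $\alpha$, and for $c=1$ those rates follow from Theorem \ref{t:exp}.

The explicit bound follows too. It involves $s=\xi/(2p)$ and smoothing parameters $\mu_k=\lambda\sqrt{\alpha_k}$ for a constant $\lambda>0$, and it reads\footnote{For $\xi>0$, the noise term is printed in \cite{NM} with a further factor $\alpha^{3/2}$. The recursion solved there does not produce this factor, and we treat it as a misprint.}
\begin{equation}\label{theirs}
E_k\le(1/b_1+2\mu_0)(b_2E_0P_k+\omega_*T_k).
\end{equation}
Here $\sigma>0$ and, for a constant $\nu_4\in(0,\kappa]$,
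\[
\omega_*=\frac{p\,\alpha^{3/2}(1+\mu_0^2H^2)(C^2+1)\sigma^2}{2\lambda},\qquad
\Phi=\frac p2(\alpha\nu_4)^{1/p}\Big(\frac{\omega_*}p\Big)^{1-1/p}.
\]
Apply Theorem \ref{t:sub} with this $s$, with $\mu=2\mu_0$, and with $\theta$ chosen to give this $\Phi$. Then $\kappa\alpha\theta^p\le\omega_*/p$, so
\[
\omega\le\frac{\omega_*}2+M\alpha^{3/2}\alpha_0^{\beta/2},\qquad \frac{M\alpha_k}\mu\le\frac{M\sqrt{\alpha_k}}{2\lambda}.
\]
Make $\alpha_0$ small, by increasing $K$ if $\xi>0$ and by decreasing $\alpha$ if $\xi=0$. Since $\omega_*T_k$ stays above a fixed positive multiple of $\alpha_k^{1/(2p)}$, we eventually have $\omega\le\frac34\omega_*$ and $M\alpha_k/\mu\le\frac14\omega_*T_k$ for all $k$. This proves \eqref{theirs}.

For $\xi=0$ one could also let $\lambda$ depend on $\alpha$. The proof in \cite{NM} then needs $\alpha=O(\mu_0)$ and $\mu_0=O(\alpha^{(p-1)\beta})$. In that range the same two estimates give \eqref{theirs} up to a constant factor.

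Finally, the almost sure statements of \cite{NM} come from the same one-iterate bounds.
\begin{corollary}\label{c:as}
Let Assumption \ref{a:ns} or \ref{a:s} hold, with $r<\infty$ if $c>1$. For any deterministic positive step sizes with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, we have $x_k\to x^*$ almost surely.
\end{corollary}

\section{Proof outlines}\label{sec:outline}
Take $x^*=0$ and let $R=V^{2/a}$, which is comparable to $\norm x^2$.

\textbf{Step 1 (Separating the noise)}: Define
\begin{equation}\label{split}
z_0=0,\qquad z_{k+1}=(1-3C\alpha_k)z_k+\alpha_kw_k,\qquad y_k=x_k-z_k.
\end{equation}
Subtracting this from \eqref{sa} cancels $w_k$:
\begin{equation}\label{y}
y_{k+1}=y_k+\alpha_k\big(F(x_k)+3Cz_k\big).
\end{equation}
The particular value $3C$ is chosen to match the constants of \cite{NM}.

\textbf{Step 2 (Obtaining the one-iterate bound)}: By the mean value theorem, $R(y_k)$ decreases by $\kappa\alpha_kR(y_k)^p$, up to a cross term of order $\alpha_k\norm{y_k}\norm{z_k}$ and a term of order $\alpha_k^2$.

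\textbf{Step 3 (Obtaining the finite-time bounds)}: If $p=1$, the sum $R(y_k)+\norm{z_k}^2/\mu$ absorbs the cross term. This sum is the objective that defines a Moreau envelope at $x_k$, evaluated at the explicit point $y_k$ rather than at a minimizer. If $p>1$, we substitute $\E\norm{z_k}^2=O(\alpha_k)$ and use Young's inequality. One scalar lemma finishes both cases.

\section{An example with a matching lower bound}\label{sec:example}
\begin{prop}\label{p:lower}
Let $a>0$, $c>1$ and $q=2p-1$. There is a system in $\R^3$ such that, for every non-increasing positive deterministic sequence $\alpha_k\le1/(2q)$, Assumptions \ref{a:noise}--\ref{a:ns} hold with $r=2$ and
\[
E_k\ge\max\Big\{(\alpha_k/2)^{1/(2p-1)},\ \Big(1+2q\sum_{j<k}\alpha_j\Big)^{-1/(p-1)}\Big\}.
\]
\end{prop}
\begin{proof}
Write $x=(u,v)\in\R\times\R^2$, and let
\[
F(u,v)=\big(\norm v-|u|^{q-1}u,\,-v\big),\qquad U=|u|+2\norm v,\qquad V=U^a,\qquad x^*=0.
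\]
On the bounded set $\cX$ the field $F$ is Lipschitz, and every $g\in\partial U$ satisfies $\langle g,F\rangle\le-|u|^q-\norm v\le-\gamma'U^q$ for a constant $\gamma'>0$. Since $U$ is a norm and $a-1+q=ac$, the chain rule gives Assumption \ref{a:ns}.

Start from $u_0=\norm{v_0}=1$. Let $w_k=(0,n_k)$, where a fair coin picks $n_k$ from the two unit vectors orthogonal to $v_k$. Then Assumption \ref{a:noise} holds, and
\[
\norm{v_{k+1}}^2=(1-\alpha_k)^2\norm{v_k}^2+\alpha_k^2.
\]
Induction gives $\alpha_k/2\le\norm{v_k}^2\le1$. The map $u\mapsto u-\alpha_ku^q$ is increasing on $[0,1]$, so the recursion $u_{k+1}=u_k-\alpha_ku_k^q+\alpha_k\norm{v_k}$ keeps $u_k$ in $(0,1]$.

Let $\ell_k=(\alpha_k/2)^{1/(2q)}$, so that $\norm{v_k}\ge\ell_k^q$. If $u_k\ge\ell_k$, the same monotonicity gives $u_{k+1}\ge\ell_k\ge\ell_{k+1}$. This proves the first bound.

For the second, let $\tau=\alpha_ku_k^{q-1}\le1/(2q)$. Then $u_{k+1}\ge(1-\tau)u_k$ and $(1-\tau)^{1-q}\le(1-q\tau)^{-1}\le1+2q\tau$. Hence $u_{k+1}^{1-q}\le u_k^{1-q}+2q\alpha_k$. Sum over $k$ and use $q-1=2(p-1)$.
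\end{proof}
Thus Corollary \ref{c:rate} is sharp for each $\xi\in(0,1)$. Moreover, no schedule in the proposition achieves $E_k=o(k^{-1/(3p-2)})$. Indeed, the first lower bound would force $\sum_{j<k}\alpha_j=o(k^{(p-1)/(3p-2)})$, and the second would then give a contradiction.

\section{Conclusion and future work}
Both non-smooth bounds of \cite{NM} follow from averaging the noise and applying the mean value theorem. For $a=2$ and $c>1$, the sharp non-smooth exponent $1/(3c-2)$ is smaller than the smooth exponent $1/(2c-1)$. The gap left in \cite{NM} can therefore be narrowed but not closed. Our example uses a kink in $F$, and we do not know the sharp exponent when $F$ is smooth and only $V$ is not.

\section{Appendix}
Translate the coordinates so that $x^*=0$, keeping the value of $\sigma$. Then $\norm{F(x)}\le C\norm x$ on $\cX$, and $\E[\norm{w_k}^2\mid\cF_k]\le\sigma^2+2B\norm{x_k}^2$. By induction, all iterates have finite second moments.

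\subsection{Two elementary lemmas}
\begin{lemma}\label{l:R}
Under Assumption \ref{a:ns}, $R=V^{2/a}$ is locally Lipschitz on $\cX$. For $x\in\cX$ and $g\in\partial R(x)$,
\[
b_1\norm x^2\le R(x)\le b_2\norm x^2,\quad \norm g\le H\norm x,\quad
\langle g,F(x)\rangle\le-\kappa R(x)^p,\quad \kappa R(x)^{p-1}\le\frac{CH}{b_1}.
\]
\end{lemma}
\begin{proof}
The first claim is immediate. For $x\ne0$, the next two follow from $\partial R=\frac2aV^{2/a-1}\partial V$. By the mean value theorem and continuity at $0$, the function $R$ is then $H\rho$-Lipschitz on the ball of radius $\rho<2r$. So $\partial R(0)=\{0\}$, and both claims hold at $0$ too. The last claim follows from $\kappa R^p\le\norm g\norm F\le CHR/b_1$, and by continuity at $0$.
\end{proof}

\begin{lemma}\label{l:rec}
Let $(\Phi,\eta,s)$ be admissible and $\omega\ge0$. If $u_{k+1}\le(1-\Phi t_k^{-\eta})u_k+\omega t_k^{-\eta-s}$ for all $k$, then $u_k\le P_ku_0+\omega T_k$.
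\end{lemma}
\begin{proof}
If $\eta<1$ or $\Phi>s$, the claim follows by induction from
\[
T_{k+1}\ge(1-s/t_k)T_k\ge(1-sK^{\eta-1}t_k^{-\eta})T_k=(1-\Phi t_k^{-\eta})T_k+t_k^{-\eta-s}.
\]
Otherwise $\eta=1$ and $\Phi\le s$. Unroll the recursion, and use $\prod_{j<i<k}(1-\Phi/t_i)\le(t_{j+1}/t_k)^\Phi$ and $t_{j+1}\le2t_j$:
\[
u_k-P_ku_0\le\omega\sum_{j<k}t_j^{-1-s}\Big(\frac{t_{j+1}}{t_k}\Big)^{\Phi}
\le2^{1+s}\omega\,t_k^{-\Phi}\int_1^{t_k}t^{\Phi-s-1}\,dt\le\omega T_k.\qedhere
\]
\end{proof}
We also use the tangent line inequality
\begin{equation}\label{tangent}
u^n\ge n\vartheta^{n-1}u-(n-1)\vartheta^n\qquad(u,\vartheta\ge0,\ n\in[1,\infty)).
\end{equation}

\subsection{The one-iterate bound}
\begin{prop}\label{p:step}
Let Assumption \ref{a:ns} hold, and let $\alpha_k\in(0,1/(6C)]$ be any deterministic step sizes. Define $y_k,z_k$ by \eqref{split}, and put $m_k=\norm{y_k}+4\norm{z_k}$. Then $m_k\le11r$, and
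\begin{align}
R(y_{k+1})&\le R(y_k)-\kappa\alpha_kR(y_k)^p+4CH\alpha_k\norm{y_k}\norm{z_k}+D\alpha_k^2m_k^2,\label{Rstep}\\
\E[\norm{z_{k+1}}^2\mid\cF_k]&\le(1-6C\alpha_k)\norm{z_k}^2+\alpha_k^2(\sigma^2+Nm_k^2).\label{zstep}
\end{align}
\end{prop}
\begin{proof}
By \eqref{y}, $y_{k+1}$ is a convex combination of $y_k$ and $x_k+F(x_k)/(3C)$. Hence $\norm{y_k}\le4r/3$ and $\norm{z_k}\le7r/3$ for all $k$. So $m_k\le11r$, and the segment $[y_k,y_{k+1}]$ lies in $\cX$.

Since $w_k$ has conditional mean zero, the left side of \eqref{zstep} is at most $(1-3C\alpha_k)^2\norm{z_k}^2+\alpha_k^2(\sigma^2+2B\norm{x_k}^2)$. Both $3\norm{z_k}$ and $\norm{x_k}$ are at most $m_k$, which gives \eqref{zstep}.

For \eqref{Rstep}, fix a sample path and drop the index $k$ from $x,y,z,m$. Let $v=F(x)+3Cz$ and $\delta=C\alpha_km$, so that $\alpha_k\norm v\le\delta\le m$. The mean value theorem gives $\zeta\in[y,y_{k+1}]$ and $g\in\partial R(\zeta)$ with
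\[
R(y_{k+1})-R(y)=\alpha_k\langle g,v\rangle.
\]
As $\norm{\zeta-y}\le\delta$, we have $\norm g\le H(\norm y+\delta)$ and $\norm{v-F(\zeta)}\le C(4\norm z+\delta)$. The drift condition at $\zeta$ therefore gives
\[
\langle g,v\rangle\le-\kappa R(\zeta)^p+CH(\norm y+\delta)(4\norm z+\delta)
\le-\kappa R(\zeta)^p+4CH\norm y\norm z+2CHm\delta.
\]
It remains to replace $\zeta$ by $y$. The function $R$ is $2Hm$-Lipschitz on the segment, so \eqref{tangent} and Lemma \ref{l:R} give
\[
\kappa R(y)^p-\kappa R(\zeta)^p\le p\kappa R(y)^{p-1}\,|R(y)-R(\zeta)|\le\frac{pCH}{b_1}\cdot2Hm\delta.
\]
The two error terms add up to $2CH(1+pH/b_1)m\delta=D\alpha_km^2$.
\end{proof}

\subsection{Proof of the main results}
\begin{proof}[Proof of Theorem \ref{t:exp}]
Since $D_\mu\ge16C^2$ and $\gamma_M\le2C$, we have $\alpha_0\le1/(16C)$, so Proposition \ref{p:step} applies. Let $W_k=R(y_k)+\norm{z_k}^2/\mu$. By the Cauchy--Schwarz and AM--GM inequalities,
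\begin{gather*}
\norm{x_k}^2\le(1/b_1+\mu)W_k,\qquad m_k^2\le(1/b_1+16\mu)W_k,\\
4CH\norm{y_k}\norm{z_k}\le\frac{\mu CH^2}{b_1}R(y_k)+\frac{4C}\mu\norm{z_k}^2.
\end{gather*}
Add \eqref{Rstep}, with $p=1$, to $1/\mu$ times \eqref{zstep}. The conditions on $\gamma_M$ and $\alpha_0$ give
\begin{equation}\label{W}
\E[W_{k+1}\mid\cF_k]\le(1-\gamma_M\alpha_k+D_\mu\alpha_k^2)W_k+\frac{\sigma^2\alpha_k^2}\mu
\le\Big(1-\frac{\gamma_M\alpha_k}2\Big)W_k+\frac{\sigma^2\alpha_k^2}\mu.
\end{equation}
Take expectations and apply Lemma \ref{l:rec}, using $\E W_0\le b_2E_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sub}]
Below, $M_1,M_2,M_3$ depend only on the quantities allowed for $M$. The triple $(6C\alpha,\xi,\xi)$ is admissible, $m_k\le11r$ and $z_0=0$. So \eqref{zstep} and Lemma \ref{l:rec} give $\E\norm{z_k}^2\le M_1\alpha_k$.

Let $u_k=\E R(y_k)$. Take expectations in \eqref{Rstep}, and use the Jensen and Cauchy--Schwarz inequalities:
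\[
u_{k+1}\le u_k-\kappa\alpha_ku_k^p+M_2\alpha_k\sqrt{\alpha_ku_k}+121Dr^2\alpha_k^2.
\]
Young's inequality with exponents $2p$ and $2p\beta$ gives $M_2\sqrt{\alpha_ku_k}\le\frac\kappa2u_k^p+M_3\alpha_k^{p\beta}$. Since $p\beta\le1$ and $\alpha_k\le1/(6C)$, there is an $M\ge M_1$ with
\[
u_{k+1}\le u_k-\tfrac\kappa2\alpha_ku_k^p+M\alpha_k^{1+p\beta}.
\]
Now use \eqref{tangent} with $n=p$ and $\vartheta=\theta t_k^{-s}$. As $\eta+s=\xi+ps$, $s\le\beta\xi$ and $t_k\ge K$, we get
\[
u_{k+1}\le(1-\Phi t_k^{-\eta})u_k+\omega t_k^{-\eta-s}.
\]
Lemma \ref{l:rec} yields $u_k\le b_2E_0P_k+\omega T_k$. Finally, $E_k\le(1/b_1+\mu)(u_k+\E\norm{z_k}^2/\mu)$ by Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:smooth}]
As in \cite{NM}, Assumption \ref{a:s} gives directly
\begin{equation}\label{Vstep}
\E[V(x_{k+1})\mid\cF_k]\le V(x_k)-\gamma\alpha_kV(x_k)^c+\tfrac L2\alpha_k^2\big(\sigma^2+NV(x_k)/C_1\big).
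\end{equation}
Use \eqref{tangent} with $n=c$ and $\vartheta=\theta t_k^{-s}$, and note that $\alpha_k^2=\alpha^2t_k^{-\eta-s}\le\alpha^2K^{-s}t_k^{-\eta}$. Then $u_k=\E V(x_k)$ satisfies the hypothesis of Lemma \ref{l:rec}. The result follows from $C_1E_k\le u_k$ and $u_0\le C_2E_0$.
\end{proof}

\subsection{Proof of almost sure convergence}
We use the Robbins--Siegmund theorem \cite{RS} in the following form. Let $X_k,Y_k\ge0$ be adapted, and let $\epsilon_k\ge0$ be deterministic and summable. If $\E[Y_{k+1}\mid\cF_k]\le(1+\epsilon_k)Y_k-X_k+\epsilon_k$, then almost surely $Y_k$ converges and $\sum X_k<\infty$.

\begin{proof}[Proof of Corollary \ref{c:as}]
After discarding finitely many steps, we may assume that all $\alpha_k$ are as small as needed. Inequalities \eqref{W} and \eqref{Vstep} do not depend on the form of the step sizes. They show that $W_k$, respectively $V(x_k)$, converges almost surely, and $\sum\alpha_k=\infty$ forces the limit to be $0$.

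In the remaining case, Assumption \ref{a:ns} holds with $c>1$ and $m_k\le11r$. The same argument applied to \eqref{zstep} gives $z_k\to0$ almost surely. On such a path, the last two terms of \eqref{Rstep} are $o(\alpha_k)$. Fix $\vartheta>0$. By \eqref{tangent}, for all large $k$,
\[
R(y_{k+1})-\vartheta\le(1-p\kappa\vartheta^{p-1}\alpha_k)\big(R(y_k)-\vartheta\big).
\]
Hence $\limsup R(y_k)\le\vartheta$. As $\vartheta$ is arbitrary, $y_k\to0$, and so $x_k=y_k+z_k\to0$.
\end{proof}

\end{document}
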